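# The log log n threshold for strong consistency of the shortest-interval estimator of the mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the shortest interval containing $r(n)+1$ of $n$ independent observations from a density. Sager (1975) showed that it gives a strongly consistent estimator of the mode if $r(n)/n\to0$ and $r(n)/\log n\to\infty$. For every bounded density with a unique mode, defined through essential suprema, we give a necessary and sufficient condition on the nonrandom sequence $r(n)$ for the interval to shrink to the mode almost surely. For nondecreasing $r(n)$ the condition is $r(n)/n\to0$ and $r(n)/\log\log n\to\infty$. It follows from a description of the limit points of the estimator as a level set of the density, exact except at the boundary level. Under Sager's condition of order $k$ on the peak, we replace the factor $(\log n)^{1/k}$ in his rate by $(\log\log n)^{1/(2k)}$. If the density is also bounded and obeys a matching lower bound near the mode, we find the exact almost sure order of the error of the interval whenever $r(n)/\log\log n\to\infty$ and $r(n)/n\to0$.

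*AMS subject classifications.* Primary 62G05; Secondary 60F15.

*Key words and phrases.* Mode, spacings, strong consistency, limit set, convergence rates.

## 1. Introduction

Venter (1967) proposed to locate the mode by the shortest interval containing a prescribed number of observations. Sager (1975) proved strong consistency under weak conditions on the distribution, assuming that $r(n)/n\to0$ and $\sum n\lambda^{r(n)}<\infty$ for all $0<\lambda<1$. The last condition is equivalent to $r(n)/\log n\to\infty$. A lower bound of order $\log n$ also appears in the nearest neighbor theory of Dasgupta and Kpotufe (2014) and Jiang and Kpotufe (2017). These proofs estimate the density uniformly, and spacings cease to do so when $r(n)=O(\log n)$ (Deheuvels and Devroye, 1984; Mason, 1984).

At the other extreme, take $r(n)=1$ and a square integrable density $f$. The location of the shortest interval then has limiting density proportional to $f^2$, so it is inconsistent. See Kanagawa, Mochizuki and Tanaka (1992) and Bayramoglu (2026).

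We determine what happens almost surely between these extremes. The method is to compare the shortest intervals in two regions directly, which is possible even when neither estimates the density.

Let $X_1,X_2,\dots$ be independent with distribution function $F$ and density $f$. We write $F(A)$ for the probability of a set $A$, $|J|$ for the length of an interval $J$, and $\nu_n(A)$ for the number of $X_1,\dots,X_n$ in $A$. As in Sager (1975), the mode is sought in an interval $[c,d]\subset[-\infty,\infty]$, and we assume $F([c,d])>0$. Neighborhoods and limits are taken in this compact space.

**Definition 1.1.** For $x\in[c,d]$, let $f^*(x)$ be the infimum of $\operatorname{ess\,sup}_A f$ over neighborhoods $A$ of $x$. Let $H=\operatorname{ess\,sup}_{[c,d]}f$. The *modal set* is $M=\{x:f^*(x)=H\}$.

The set $M$ is compact and nonempty, and it does not depend on the version of $f$. If $f$ is continuous, then $f^*=f$ at finite points.

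**Definition 1.2.** Let $Y_1<\dots<Y_n$ be the order statistics. An *$r$-window* is an interval $[Y_i,Y_{i+r}]\subset[c,d]$. Let $I(n,r)$ be the shortest $r$-window, which is almost surely unique, and put $I(n,r)=[c,d]$ if there is none. For a nonrandom sequence of positive integers $r(n)$, the estimator $\theta(n)$ is any point of $I(n,r(n))$.

**Definition 1.3.** Let $r_j=\min\{r(n):2^j\le n<2^{j+1}\}$, and put
$$\lambda_0=\sup\Big\{\lambda\in[0,1):\ \sum_j\lambda^{r_j}<\infty\Big\}.$$

For example, $\lambda_0=e^{-1/\kappa}$ if $r(n)\sim\kappa\log\log n$, and $\lambda_0=1$ if $r(n)/\log\log n\to\infty$.

Throughout, $C$ denotes a positive nonrandom constant that may change from line to line.

## 2. Consistency

**Theorem 2.1.** *Let $r(n)/n\to0$, and suppose that $H<\infty$ or $\lambda_0>0$. With probability one, $|I(n,r(n))|\to0$ and the set $\Theta$ of limit points of $\theta(n)$ satisfies*
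$$\{x:f^*(x)>\lambda_0H\}\ \subset\ \Theta\ \subset\ \{x:f^*(x)\ge\lambda_0H\}.\tag{2.1}$$
*In particular, $\Theta\subset M$ almost surely if $\lambda_0=1$.*

**Proof.** We use the inequality of Mallows (1968): for disjoint sets $A_i$,
$$P[\nu_n(A_i)\le r\text{ for all }i]\le\prod_iP[\nu_n(A_i)\le r]\le\exp\Big(-\sum_iP[\nu_n(A_i)>r]\Big).\tag{2.2}$$
We also need four lemmas, of which the first two are standard.

**Lemma 2.1.** *With probability one, for all large $n$, all $0\le m<m'\le n$ and all intervals $J$,*
$$|\nu_{m'}(J)-\nu_m(J)-(m'-m)F(J)|\le C\{((m'-m)F(J)\log n)^{1/2}+\log n\}.$$

*Proof.* We may take $F$ uniform. If the endpoints of $J$ are multiples of $1/n$, Bernstein's inequality bounds the probability of failure by $2n^{-6}$ for large $C$. There are at most $(n+1)^4$ choices of $J,m,m'$, so the Borel–Cantelli lemma applies. Any other interval lies between two such intervals whose lengths differ by at most $2/n$. ∎

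Consequently, for fixed $\eta>0$, the following holds almost surely for all large $n$ and all $r\ge(\log n)^2$:
$$\begin{gathered}\text{every $r$-window }J\text{ has }F(J)>\frac{r}{(1+\eta)n};\\ \text{every interval }J\text{ with }F(J)\ge\frac{(1+\eta)r}{n}\text{ has }\nu_n(J)\ge r+1.\end{gathered}\tag{2.3}$$

**Lemma 2.2.** *Let $A\subset[c,d]$ be an interval and $0<a<\operatorname{ess\,sup}_Af$. There is $\gamma\in(0,1]$ such that, for all small $h$, $A$ contains at least $\gamma/(ah)$ disjoint intervals of length $h$, each of probability at least $ah$.*

*Proof.* We may assume that $A$ is bounded. Let $f_h$ be the step function obtained by averaging $f$ over the cells $[ih,(i+1)h)$. As $h\to0$, $f_h\to f$ in $L^1$, hence in measure. So the Lebesgue measure of $A\cap\{f_h\ge a\}$ stays bounded away from zero. Discard the at most two cells that meet $A$ without lying in it. ∎

The next lemma is the main comparison. Put $\psi(w)=w-1-\log w$.

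**Lemma 2.3.** *Let $N$ exceed a suitable absolute constant, and let $1\le r\le(\log N)^7$ and $N^{-2/3}\le\gamma\le1$. Define $w\in(0,1)$ and $p$ by*
$$r\psi(w)=\log\frac{\gamma N}{6r^4},\qquad p=\frac{wr}{N}.$$

*(a) Given at least $\gamma/p$ disjoint sets of probability at least $p$ each, the probability that none contains $r+1$ of $X_1,\dots,X_N$ is at most $e^{-r^2}$.*

*(b) Let $N\le N'\le2N$ and $0<\rho\le1$, and let $A$ be an interval. The probability that some interval $J\subset A$ with $F(J)\le\rho pN/N'$ contains $r+1$ of $X_1,\dots,X_{N'}$ is at most*
$$12r^4\gamma^{-1}F(A)\,\rho^{r(1-w)}.$$

*(c) We have $r(1-w)\ge\frac12\min\{r,(r\log N)^{1/2}\}$. Also $w\to0$ as $N\to\infty$, uniformly for $r\le(\log N)^{1/2}$.*

*Proof.* Since $r^2/N\to0$ and $r!\le e\,r^{r+1/2}e^{-r}$, a binomial $(N,p)$ variable equals $r+1$ with probability
$$(1+o(1))\frac{Np}{r+1}\,\frac{e^{-wr}(wr)^r}{r!}\ \ge\ \frac{Np\,e^{-r\psi(w)}}{6r^{3/2}}=\frac{p\,r^{5/2}}{\gamma}.$$
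Part (a) now follows from (2.2).

On the event in (b), some $X_i\in A$ has at least $r$ of the other observations in
$$\{x\ge X_i:F(x)-F(X_i)\le\rho pN/N'\}.$$
Given $X_i$, their number is binomial with mean at most $\rho wr$. By Chernoff's bound, the event has probability at most $N'F(A)e^{-r\psi(\rho w)}$. Since $\rho-1\ge\log\rho$,
$$\psi(\rho w)-\psi(w)=(\rho-1)w-\log\rho\ge(1-w)\log(1/\rho).$$
This proves (b).

Finally, $r\psi(w)\ge\frac14\log N$. This gives the second assertion of (c). It also gives the first, because $\psi(w)\le(1-w)^2$ for $\frac12\le w<1$. ∎

**Lemma 2.4.** *Let $n_{j+1}\ge2n_j$, and let $E_j$ be an event whose indicator is a symmetric function of $X_1,\dots,X_{n_j}$. If $\sum P(E_j)=\infty$, then almost surely infinitely many $E_j$ occur.*

*Proof.* For a square integrable symmetric function $\phi$ of $X_1,\dots,X_n$ and $m\le n$, Theorem 5.1 of Hoeffding (1948) states that
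$$\operatorname{Var}E(\phi\mid X_1,\dots,X_m)\le(m/n)\operatorname{Var}\phi .$$
By the Cauchy–Schwarz inequality, for $i\le j$,
$$\operatorname{Cov}(1_{E_i},1_{E_j})\le2^{-(j-i)/2}\{P(E_i)P(E_j)\}^{1/2}.$$
Hence the variance of $\sum_{j\le m}1_{E_j}$ is at most $C$ times its mean. By Chebyshev's inequality these increasing sums tend to infinity in probability, and so almost surely. ∎

We return to the theorem. There are arbitrarily short intervals of positive probability in $[c,d]$, and each eventually contains $r(n)+1$ observations. Thus $|I(n,r(n))|\to0$ almost surely. Since $[c,d]$ has a countable base of relatively open intervals $A$, it suffices to prove two statements about each such $A$:

(i) if $\operatorname{ess\,sup}_Af<\lambda_0H$, then almost surely $I(n,r(n))\subset A$ only finitely often;

(ii) if $\operatorname{ess\,sup}_Af>\lambda_0H$, then almost surely $I(n,r(n))\subset A$ infinitely often.

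*Proof of (i).* Choose $b>\operatorname{ess\,sup}_Af$, $0<a<H$, $\eta\in(0,1)$ and $\lambda$ so that
$$\rho:=(1+\eta)^2b/a<\lambda<\lambda_0 .$$
Take $\gamma$ from Lemma 2.2, applied to $[c,d]$ and $a$. Let $2^j\le n<2^{j+1}$ with $j$ large.

Suppose first that $r=r(n)>j^2$, so that $r\ge(\log n)^2$. Put $h=(1+\eta)r/(na)$. Lemma 2.2 and (2.3) give $|I(n,r)|\le h$. If $I(n,r)\subset A$, then $F(I(n,r))\le bh<r/((1+\eta)n)$, contrary to (2.3).

It remains to treat $r_j\le r\le j^2$. Divide $[2^j,2^{j+1}]$ into a bounded number of blocks $[N,N']$ with $N'\le(1+\eta)N$. Fix a block and a value of $r$, take $p$ from Lemma 2.3, and put $h=p/a$.

By Lemmas 2.2 and 2.3(a), outside an event of probability $e^{-r^2}$ we have $|I(n,r)|\le h$ for all $n\ge N$. If also $I(n,r)\subset A$, then $F(I(n,r))\le bh\le\rho pN/N'$. Lemma 2.3(b) therefore gives
$$P[I(n,r)\subset A\text{ for some }n\in[N,N']]\le e^{-r^2}+Cr^4\rho^{r(1-w)}.\tag{2.4}$$

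We sum (2.4) over $r$, using Lemma 2.3(c). For $r\le(\log N)^{1/2}$ and large $j$, we have $\rho^{1-w}\le(\rho\lambda)^{1/2}<\lambda$. These values of $r\ge r_j$ contribute at most $C\lambda^{r_j}$. For the remaining values $r(1-w)\ge\frac12(\log N)^{1/2}$, so they contribute at most $Cj^{10}\exp(-j^{1/2}/C)$. Both bounds are summable in $j$, and the Borel–Cantelli lemma proves (i).

*Proof of (ii).* Here $H<\infty$. Choose $\lambda>\lambda_0$ and $a$ with $\lambda H<a<\operatorname{ess\,sup}_Af$. Choose a bounded closed interval $A_0$ in the interior of $A$ with $\operatorname{ess\,sup}_{A_0}f>a$. By subdividing, make it so short that $H'=H/(1-F(A_0))$ satisfies $a/H'>\lambda$.

Let $n$ be large and $r\le(\log n)^{1/2}$. Define $h$ by
$$n^{r+1}(H'h)^r=r!/2 .$$
Then $nH'h\le rn^{-1/r}\to0$ uniformly in $r$. Apply Lemma 2.2 to $A_0$, and let $E$ be the event that one of the resulting intervals contains at least $r+1$ observations. Each does so with probability at least $(nah)^{r+1}/(2(r+1)!)$. By (2.2),
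$$P(E)\ge1-\exp\Big(-\frac{\gamma(a/H')^r}{4(r+1)}\Big)\ge\lambda^r/C .$$

Now condition on which observations fall in $A_0$ and on their values. The other observations are independent, with density at most $H'$ almost everywhere on $[c,d]$. The conditional probability that $r+1$ of them lie in a subinterval of $[c,d]$ of length at most $h$ is at most
$$n\binom{n-1}{r}(H'h)^r\le\tfrac12 .$$
If this does not happen and $E$ occurs, then $I(n,r)$ has length at most $h$ and meets $A_0$, so it lies in $A$. Thus
$$P[I(n,r)\subset A]\ge\lambda^r/C\qquad\text{for }r\le(\log n)^{1/2}.\tag{2.5}$$

Choose $n_j\in[2^j,2^{j+1})$ with $r(n_j)=r_j$. Since $\lambda_0<\lambda<1$, the series $\sum\lambda^{r_j}$ diverges, while its terms with $r_j>(\log n_j)^{1/2}$ have a finite sum. By (2.5), $\sum P[I(n_j,r_j)\subset A]$ diverges over the even $j$ or over the odd $j$. Lemma 2.4 gives (ii), and the theorem follows. ∎

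**Corollary 2.1.** *Suppose that $H<\infty$ and $M=\{\theta\}$ with $\theta$ finite. Both endpoints of $I(n,r(n))$ converge to $\theta$ almost surely if and only if*
$$r(n)/n\to0\qquad\text{and}\qquad\sum_j\lambda^{r_j}<\infty\ \text{ for all }0<\lambda<1.\tag{2.6}$$
*If (2.6) fails, this convergence has probability zero. For nondecreasing $r(n)$, the series condition is equivalent to $r(n)/\log\log n\to\infty$.*

*Proof.* Sufficiency is contained in Theorem 2.1. Suppose the endpoints converge to $\theta$ with positive probability. The strong law gives $\limsup r(n)/n\le F([\theta-\varepsilon,\theta+\varepsilon])$ for every $\varepsilon>0$, so $r(n)/n\to0$. If $\lambda_0<1$, then $\operatorname{ess\,sup}f>\lambda_0H$ on some compact set not containing $\theta$. Hence $f^*(x)>\lambda_0H$ for some $x\ne\theta$, and $x\in\Theta$ almost surely. This is a contradiction.

If $r_j$ is nondecreasing, convergence of the series implies $j\lambda^{r_j}\to0$. This holds for every $\lambda<1$ only if $r_j/\log j\to\infty$. The converse is immediate. ∎

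We compare these results with Theorem 2.1 of Sager (1975). Under his standard conditions, with a finite density at the mode, $H$ equals that density and $M$ lies in the closure of his modal set. His condition on $r(n)$ gives $\lambda_0=1$, so his conclusion follows from (2.1). No one-sided derivative at the mode is now required, and the density may be unbounded.

Corollary 2.1 shows that (2.6) is needed for each individual bounded density with a unique finite mode. Theorem 2.1 also describes how consistency fails. For standard normal data on the whole line and $r(n)\sim\kappa\log\log n$, the limit points of $\theta(n)$ almost surely form exactly the interval
$$[-(2/\kappa)^{1/2},\,(2/\kappa)^{1/2}].$$

## 3. Rates of convergence

Fix a finite $\theta\in[c,d)$. Everything in this section also holds with left and right exchanged.

**Definition 3.1.** For small $y>0$ let
$$f_-(y)=\operatorname*{ess\,inf}_{[\theta,\theta+y]}f,\qquad f_+(y)=\operatorname{ess\,sup}\{f(x):x\in[c,d],\ |x-\theta|\ge y\}.$$
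The *peak condition of order $k>0$* holds if, for some $R>1$ and $\beta>0$ and all small $y>0$,
$$f_-(y)\ge(1+\beta y^k)f_+(Ry).\tag{3.1}$$

Each of the three hypotheses in Sager's Theorem 3.1 implies (3.1) or its mirror image. With $r(n)$ of the form $An^{2k/(1+2k)}$, he obtained
$$\theta(n)-\theta=o\big(n^{-1/(1+2k)}(\log n)^{1/k}\big)\quad\text{almost surely.}$$
For peaks comparable to a $k$th power, the minimax rate in probability is $n^{-1/(1+2k)}$ (Arias-Castro, Qiao and Zheng, 2021). Laws of the iterated logarithm for kernel estimators of the mode of a smooth density are due to Mokkadem and Pelletier (2003).

**Definition 3.2.** Put $\ell=\log\log n$ and
$$L=\max\{0,\log(nr^{-1-1/(2k)})\},\qquad\sigma=\min\{r,\,(r(\ell+L))^{1/2}\},$$
$$\Delta(n,r)=(\ell/\sigma)^{1/k},\qquad\delta(n,r)=r/n+\Delta(n,r).$$
The *error* of the interval is $D(n,r)=\sup\{|x-\theta|:x\in I(n,r)\}$.

**Theorem 3.1.** *Assume (3.1).*

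*(1) There is a constant $C$ such that, with probability one, for all large $n$,*
$$D(n,r)\le C\delta(n,r)\qquad\text{simultaneously for all }C\ell\le r\le n/C .$$

*(2) Suppose also that $H<\infty$ and that, for some $B>0$, $f(\theta+y)\ge H(1-By^k)$ for almost all small $y>0$. If $r(n)/\ell\to\infty$ and $r(n)/n\to0$, then*
$$0<\limsup_{n\to\infty}\frac{D(n,r(n))}{\delta(n,r(n))}<\infty\quad\text{almost surely.}$$
*If moreover $r(n)/n=o(\Delta(n,r(n)))$, the same holds with $|\theta(n)-\theta|$ in place of $D(n,r(n))$, for every choice of $\theta(n)$.*

All the assumptions on $f$ hold, for instance, when $H<\infty$, $M=\{\theta\}$ and $H-f(x)$ lies between two positive multiples of $|x-\theta|^k$ near $\theta$.

**Proof.** We begin with two lemmas on the uniform variables $U_i=F(X_i)$. Within these lemmas, $\nu_n$ counts the $U_i$. For an interval $G$, let $\tau(G)$ be the least length of a subinterval of $G$ containing $r+1$ of $U_1,\dots,U_n$, or $\infty$ if there is none.

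**Lemma 3.1.** *Fix $u\in[0,1)$ and $Q\ge1$. Write $G=[u,u+g]$ and $G'=[u-Qg,u+Qg]\cap[0,1]$. With probability one, the following holds for all large $n$. If $r\ge\ell$, $8r/n\le g\le1-u$, and either $g\ge n^{-1/2}$ or $r>(\log n)^6$, then $\tau(G)<\infty$ and*
$$\log\frac{\tau(G)}{\tau(G')}\le\frac{C\ell}{\min\{r,\,(r(\ell+\log(ng/r)))^{1/2}\}}.\tag{3.2}$$

*Proof.* After doubling $Q$ and halving the lower bounds on $g$, we may restrict $g$ to powers of $\frac12$. Let $N_i=\lfloor\exp(i^{1/10})\rfloor$, and consider $N=N_i\le n\le N'=N_{i+1}$. With $\eta=(\log N)^{-9}$, we have $N'\le(1+\eta)N$ for large $i$. Exceptional events of probability $O((\log N)^{-11})$ are summable in $i$ and may be ignored. We may also read $\ell$ as $\log\log N$.

*Case 1: $r\le(\log n)^6$.* Apply Lemma 2.3 to the $U_i$ with
$$\gamma=g/2,\qquad A=G',\qquad\rho=\exp\{-50\ell/(r(1-w))\}.$$
There are $O((\log N)^7)$ pairs $(r,g)$. For each pair, outside an event of probability $e^{-\ell^2}+O((\log N)^{24-50})$, we have
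$$\tau(G)\le p\qquad\text{and}\qquad\tau(G')>\rho pN/N'$$
for all $n\in[N,N']$. By Lemma 2.3(c), the left side of (3.2) is at most
$$\frac{100\ell}{\min\{r,(r\log N)^{1/2}\}}+\eta .$$
This gives (3.2), since $\eta\le1/r$ and $\ell+\log(ng/r)\le2\log n$.

*Case 2: $r>(\log n)^6$.* Put
$$Z_n(J)=\frac{\nu_n(J)-n|J|}{(n|J|)^{1/2}},\qquad z_\pm(s)=(2s)^{1/2}\pm\frac{C\ell}{(\ell+s)^{1/2}}\quad(s\ge0).$$
A bounded change in $s$ can be absorbed by enlarging the constant in $z_\pm$. We claim that, almost surely for large $n$, whenever $(\log n)^6/(2n)\le t\le g$,
$$\begin{aligned}&Z_n(J)\le z_+(\log(g/t))&&\text{for every interval }J\subset G'\text{ of length }t,\\&Z_n(J)\ge z_-(\log(g/t))&&\text{for some interval }J\subset G\text{ of length }t.\end{aligned}\tag{3.3}$$

Suppose that $J'\subset J$ are intervals with $|J|=t\le(1+\eta)^2|J'|$. Apply Lemma 2.1 to the observations in $J$ with indices in $(N,n]$, to the first $N$ observations in the two parts of $J\setminus J'$, and to $\nu_N(J')$. This gives
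$$|Z_n(J)-Z_N(J')|\le C(\log N)^{-2}.$$
This error too can be absorbed in $z_\pm$. It therefore suffices to work at time $N$, with lengths $p$ that are integer powers of $1+\eta$ in $[(\log N)^6/(4N),\,g]$. For the upper bound we need only left endpoints that are multiples of $\eta p$. There are $O((\log N)^{11})$ pairs $(g,p)$. Fix one and put $s=\log(g/p)$.

For the upper bound, there are at most $Ce^s(\log N)^9$ intervals to consider. Let $z=(2s+80\ell)^{1/2}$. Since $z^3/(Np)^{1/2}\to0$, Bernstein's inequality gives
$$P[Z_N(J)>z]\le Ce^{-z^2/2}=Ce^{-s}(\log N)^{-40}.$$
The total exceptional probability is $O((\log N)^{-20})$, and $z\le z_+(s)$.

For the lower bound, suppose first that $s<3\ell$. A fixed interval in $G$ has $Z_N(J)\ge-(80\ell)^{1/2}\ge z_-(s)$, except with probability at most $(\log N)^{-40}$.

Now let $s\ge3\ell$ and put $z=(2s-6\ell)^{1/2}$. Slud (1977) proved that, for $p\le\frac14$ and integers $Np\le m\le N$, a binomial $(N,p)$ variable is at least $m$ with probability at least
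$$1-\Phi\big((m-Np)/(Np(1-p))^{1/2}\big),$$
where $\Phi$ is the standard normal distribution function. Rounding up to an integer changes the argument of $\Phi$ by $O((\log N)^{-3})$, and $z\le(2\log N)^{1/2}$. Hence each interval of length $p$ satisfies
$$P[Z_N(J)\ge z(1-p)^{1/2}]\ge e^{-s}(\log N)^{5/2}/C .$$
The interval $G$ contains $\lfloor e^s\rfloor$ disjoint such intervals. By (2.2), all of them fail with probability at most $\exp(-(\log N)^{5/2}/C)$. Since $ps\le1$, we have $z(1-p)^{1/2}\ge z_-(s)$. This proves (3.3).

By (2.3), both $q=\tau(G')$ and $\tau(G)$ lie in $[r/(2n),\,2r/n]$. If they are equal there is nothing to prove. Otherwise let $q\le t<\tau(G)$, and put $S=\log(ng/r)$. Some interval of length $q$ in $G'$ contains $r+1$ points, and no interval of length $t$ in $G$ does. Thus (3.3), with a larger constant, gives
$$nt+(nt)^{1/2}z_-(S)\le r<nq+(nt)^{1/2}z_+(S).$$
Hence $t/q-1\le C\ell/(r(\ell+S))^{1/2}$. Letting $t\uparrow\tau(G)$ gives (3.2). ∎

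**Lemma 3.2.** *Let $G_0,G_1\subset[0,1]$ be intervals with disjoint interiors such that $|G_0|\le g$ and $|G_1|\ge5g$, where $3r/n\le g\le\frac16$. For $\varepsilon>0$ put*
$$m=\lceil2ng/r\rceil,\qquad\Lambda=\min\{2r\varepsilon,\ r\varepsilon^2+2\varepsilon(r\log4m)^{1/2}\}.$$
*Then*
$$P[\tau(G_1)<e^{-\varepsilon}\tau(G_0)]\ge\tfrac1{48}e^{-\Lambda}-2e^{-ng/12}.$$

*Proof.* The probability depends only on the two lengths. It decreases when $G_1$ shrinks or $G_0$ grows. So we may take $G_0=[0,g]$ and $G_1=[g,6g]$. Outside an event of probability $2e^{-ng/12}$,
$$\nu_n([0,g])\le2ng\qquad\text{and}\qquad\nu_n([0,6g])\ge5ng.\tag{3.4}$$

Represent the $i$th order statistic as $(\xi_1+\dots+\xi_i)/T$, where the $\xi_i$ are independent standard exponential variables and $T=\xi_1+\dots+\xi_{n+1}$. Let
$$V_j=\min\{\xi_{i+1}+\dots+\xi_{i+r}:(j-1)r<i\le jr\}.$$
The $V_j$ have a common continuous law, and $V_j$ depends only on the $2r$ variables with indices in $((j-1)r,(j+1)r]$. Let $\mathcal J$ consist of those of $m+2,m+4,\dots$ that are at most $2m$. It has at least $m/3$ elements. Since $mr\ge2ng$ and $(2m+1)r\le5ng$, on (3.4) we have
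$$T\tau(G_0)\ge\min_{j\le m}V_j,\qquad T\tau(G_1)\le\min_{j\in\mathcal J}V_j .$$
The variables $V_j$, $j\in\mathcal J$, are independent of one another and of the first minimum.

Choose $t$ with $P[V_1\le t]=1/(2m)$. The first minimum then exceeds $t$ with probability at least $\frac12$. Let $W=\xi_1+\dots+\xi_{2r}$. Rescaling these $2r$ variables by $e^\varepsilon$ gives
$$P[V_1\le e^{-\varepsilon}t]=E\big[1_{\{V_1\le t\}}\exp\{-2r\varepsilon+(1-e^{-\varepsilon})W\}\big].$$
The exponent is always at least $-2r\varepsilon$. With $v=2(r\log4m)^{1/2}$, it is at least $-r\varepsilon^2-\varepsilon v$ unless $W<2r-v$. That exception has probability at most $e^{-v^2/(4r)}=1/(4m)$. Therefore
$$P[V_1\le e^{-\varepsilon}t]\ge e^{-\Lambda}/(4m).$$
So the second minimum is at most $e^{-\varepsilon}t$ with probability at least $1-\exp(-e^{-\Lambda}/12)\ge e^{-\Lambda}/24$. The lemma follows by independence. ∎

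We now prove the theorem, writing $\Delta$ and $\delta$ for $\Delta(n,r)$ and $\delta(n,r)$. Since $r^{1/2}\le\sigma\le(2r\log n)^{1/2}$, uniformly in $r\le n$ we have
$$\log(n\Delta/r)=\log(nr^{-1-1/(2k)})+O(\ell).\tag{3.5}$$
For $r\ge\ell$ we also have
$$(\ell/r)^{1/k}\le\Delta\le(\ell/r)^{1/(2k)}.\tag{3.6}$$

*Part (1).* Choose $y_0$ so that (3.1) holds on $(0,y_0]$ and $f_-(y_0)>0$. This is possible because $f_+(Ry)>0$ for small $y$. Eventually $[\theta,\theta+y_0]$ contains a fixed positive fraction of the sample. For $r\le n/C$, it then contains at least $n/(Cr)$ $r$-windows with disjoint interiors. Hence
$$|I(n,r)|\le Cr/n.\tag{3.7}$$

Let $K$ be a large constant. By (3.6), $K\delta\le y_0$ throughout a range $C\ell\le r\le n/C$, with $C$ depending on $K$. Suppose that $D=D(n,r)>K\delta$ for such an $r$. Put
$$y=\min\{D/(2R),y_0\},\qquad u=F(\theta),\qquad g=F([\theta,\theta+y]).$$
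Then $y\ge K\delta/(2R)$. For large $K$ we have $g\ge f_-(y_0)y\ge8\delta$. Also, by (3.7), every point of $I(n,r)$ is at distance at least $D/2\ge Ry$ from $\theta$.

We next show that $F$ maps $I(n,r)$ into the interval $G'$ of Lemma 3.1, with
$$Q=\max\{2R,\ 1/F([\theta,\theta+y_0])\}.$$
This is clear if $y=y_0$. Otherwise $D=2Ry$. At Lebesgue points, $f(\theta\pm t)\le f_+(t)$ and $f(\theta+t)\ge f_-(t)$. So the part of $[c,d]$ within distance $D$ of $\theta$ on either side has probability at most
$$\int_0^{2Ry}f_+(t)\,dt\le2R\int_0^yf_+(Rt)\,dt\le2R\int_0^yf_-(t)\,dt\le2Rg .$$

Lemma 3.1 applies, because $g\ge8r/n$ and, by (3.6), $g\ge\Delta\ge n^{-1/2}$ when $r\le(\log n)^6$. Some $r$-window in $[\theta,\theta+y]$ has length at most $\tau(G)/f_-(y)$. On the other hand, (3.1) gives
$$|I(n,r)|\ge(1+\beta y^k)\,\tau(G')/f_-(y).$$
Since $I(n,r)$ is shortest, $1+\beta y^k\le\tau(G)/\tau(G')$.

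As $g\ge\max\{\Delta,r/n\}$, (3.5) gives $\ell+L\le C(\ell+\log(ng/r))$. Thus (3.2) yields
$$\log(1+\beta y^k)\le C\ell/\sigma=C\Delta^k .$$
Hence $y\le C\Delta$, with a constant independent of $K$. For large $K$ this contradicts $y\ge K\delta/(2R)$.

*Part (2).* Finiteness of the upper limit follows from part (1). Write $r=r(n)$.

Suppose first that $r/(n\Delta)$ does not tend to zero. Then $\delta\le Cr/n$ along a subsequence. By (3.6), $r\ge n^{k/(k+1)}/C$ along it, so (2.3) gives
$$D(n,r)\ge\tfrac12|I(n,r)|\ge r/(4Hn)\ge\delta/C .$$

Now suppose that $r/(n\Delta)\to0$. Let $y=a\Delta$, where $a\in(0,1)$ is a small constant. By (3.6), $y\to0$. Put
$$g=2Hy,\qquad\varepsilon=2B(12y)^k .$$
Let $G_0$ and $G_1$ be the images under $F$ of $[\theta-y,\theta+y]\cap[c,d]$ and $[\theta+y,\theta+12y]$. For large $n$, $f\ge He^{-\varepsilon}$ almost everywhere on the latter interval, and the assumptions of Lemma 3.2 hold.

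Every $r$-window in $[\theta-y,\theta+y]$ has length at least $\tau(G_0)/H$. If $\tau(G_1)$ is finite, some $r$-window has length at most $e^\varepsilon\tau(G_1)/H$. So the event in Lemma 3.2 implies $D(n,r)>y$.

We have $\varepsilon=2B(12a)^k\ell/\sigma$, and $\log4m\le C(\ell+L)$ by (3.5). If $\sigma=r$, use the first term in the definition of $\Lambda$. Otherwise use the second. In both cases $\Lambda\le Ca^k\ell$, with $C$ independent of $a$. Fix $a$ so that $\Lambda\le\ell/2$. Since $ng/\ell\to\infty$, Lemma 3.2 gives
$$P[D(n,r(n))>a\Delta(n,r(n))]\ge(\log n)^{-1/2}/C$$
for large $n$. These probabilities have infinite sum along $n=2^j$. Lemma 2.4 and $\delta\sim\Delta$ show that the upper limit is almost surely positive.

The last assertion of the theorem follows from (3.7). ∎

**Remark 3.1.** The table gives the order of $\delta(n,r(n))$ for several choices of $r(n)$. Each entry is an almost sure upper bound under (3.1), and is the exact order of $D(n,r(n))$ under the assumptions of part (2).

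| $r(n)$ | order of $\delta(n,r(n))$ |
|---|---|
| $r(n)/\ell\to\infty$ and $r(n)\le\log n$ | $(\ell/r(n))^{1/k}$ |
| $r(n)\asymp n^\alpha$, $0<\alpha<2k/(1+2k)$ | $\ell^{1/k}(n^\alpha\log n)^{-1/(2k)}$ |
| $r(n)\asymp n^{2k/(1+2k)}$ | $n^{-1/(1+2k)}\ell^{1/(2k)}$ |
| $r(n)\asymp n^{2k/(1+2k)}\ell^{1/(1+2k)}$ | $(\ell/n)^{1/(1+2k)}$ |

The third row is Sager's choice. In the first three rows $r(n)/n=o(\Delta)$, so the order is that of $|\theta(n)-\theta|$ itself.

The last row gives the smallest possible order of $\delta$. Indeed, let $r^*=n^{2k/(1+2k)}\ell^{1/(1+2k)}$. For $r\ge r^*$, the term $r/n$ is already this large. For $r=r^*e^{-v}$ with $v\ge0$, we have $L\le(1+1/(2k))v$, whence $\sigma^2\le Cr^*\ell$.

**Remark 3.2.** We have not identified the value of the upper limit in Theorem 3.1(2). Nor does Theorem 2.1 decide whether a point with $f^*(x)=\lambda_0H$ belongs to $\Theta$ when it is not a limit of points of higher level. Corollary 2.1 does not depend on either question.

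## 4. Acknowledgments

The formulation on an interval $[c,d]$ and the form of condition (3.1) come from Sager (1975), who built on Venter (1967). Both used the exponential representation of spacings. The order $\log\log n$ is the known threshold for the almost sure stability of a single intermediate order statistic (Kiefer, 1972). Lemma 2.4 combines Hoeffding's variance inequality with the usual second moment proof of the Borel–Cantelli lemma. The centering by $(2s)^{1/2}$ in (3.3) is familiar from multiscale testing (Dümbgen and Spokoiny, 2001).
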